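# Differentially Private Billing with Anonymous Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous payments hide who is paying, but not how much. We consider $n$ customers who each settle one bill in $\{0,\dots,\Delta\}$ by sending anonymous coins of non-negative value, without interaction. Every customer must cover their own bill, and the multiset of all coin values must be $(\epsilon,\delta)$-differentially private. Suppose each customer uses at most $k$ coins, except with probability $1/100$. We determine the least expected total overpayment up to a constant factor, for fixed $\epsilon\le1$, all $\delta\le10^{-3}$, and all $n$, $\Delta$ and $k$. For $\Delta\ge n\ge L=\ln(1/\delta)$ it is
$$\Theta\big(\Delta\,(L+\sqrt L\;n^{1/2^k})\big).$$
In this range $\log_2(2+\ln n/\ln L)\pm O(1)$ coins are therefore necessary and sufficient to come within a constant factor of a trusted aggregator. The lower bound allows arbitrary denominations and public randomness. It is caused by the non-negativity of money: with anonymous refunds, and $\delta$ inverse polynomial in $n$, a constant number of transfers suffices.

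## 1 Introduction

A bill for metered services can reveal a good deal about the activity behind it. Danezis, Kohlweiss and Rial [1] showed how to limit this leakage by adding noise, and pointed out what makes the problem unusual. The noise is money, and the provider must never be underpaid. They also sketched an alternative. A customer pays the provider's bank anonymously, obtains a blind credential for the amount, and credits it to a hidden balance from which the bill is settled. They left the details of such payments to future work.

The bank in this arrangement still sees amounts. An adversary who knows the other customers' bills can identify the remaining one at once. Paying in standard denominations does not help, since the adversary can count the coins of each denomination. Some customers must therefore send coins that they do not owe. This leaves two costs: the money overpaid, and the number of coins, each of which takes a separate anonymous transaction.

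This work determines how the two costs trade against each other. First, we give a payment scheme in which each further coin takes a square root of the dependence of the overpayment on $n$. Its denominations give every amount many disjoint representations, so that a few decoys per denomination suffice even for very small $\delta$. Second, we prove that no scheme does better by more than a constant factor. We then extend both bounds, less tightly, to the setting of [1], where only a bounded part of a large bill must be hidden.

Our running example is a hosting provider with $n$ tenants, whose bills range from nothing to $\Delta$ cents. The same model describes senders who hide message lengths in a mix network: coins are packets, and overpayment is padding.

**Discussion of the state-of-the-art.** Electronic cash goes back to Chaum [2]. Denominations are commonly chosen to make change efficiently [3], and binary denominations need up to about $\log_2\Delta$ coins. Amounts are known to undermine anonymity in deployed systems [4]. Kuhn, Kate and Strufe [5] study rounding payments up to enlarge anonymity sets.

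Our setting is the shuffle model of differential privacy [6], with the added requirement that messages are money. Balle, Bell, Gascón and Nissim determined the error of summation with one message per user [7]. They also gave a recursive protocol with $O(\log\log n)$ messages, which sends blocks of digits of geometrically growing length [8]. We take that idea from them, and a similar repeated squaring appears in posted-price search [9]. Their recursive protocol is superseded by the split-and-mix protocol of Ishai, Kushilevitz, Ostrovsky and Sahai [10], which needs only a constant number of messages for polynomial parameters [8, 11]. Signed noise messages that cancel bring this close to one [12].

These protocols rely on modular arithmetic, negative messages or debiasing by the analyst, so they cannot be used as payments. The message lower bounds of [11] concern exact aggregation, and are constant for polynomial parameters. We also borrow the distributed generation of one-sided noise from [8, 13], and the division of inputs into dyadic classes from [14]. One-sided noise for a trusted curator is treated in [1, 15]. To our knowledge the lower bounds below, the system of disjoint representations and the resulting trade-off are new.

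Two simple schemes serve as benchmarks. Every tenant could pay $\Delta$, which takes one coin and wastes up to $n\Delta$. Alternatively a trusted aggregator could collect the bills and add one-sided noise to their total, which wastes $\Theta(\Delta L)$ for fixed $\epsilon$ and $n\ge L$. We ask how many coins it takes to move from the first cost to the second without trusting anyone with the bills.

**Outline.** Section 2 defines payment schemes and states the results. Section 3 collects the building blocks. Section 4 presents the schemes, and Section 5 proves the lower bounds.

## 2 Differential Privacy for Anonymous Payments

Throughout, $0<\epsilon\le1$, $0<\delta\le10^{-3}$ and $L=\ln(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants. A subscript $\epsilon$ allows dependence on $\epsilon$ only. No constant depends on $k$.

### 2.1 Privacy definitions

**Definition 1.** *A payment scheme consists of a public random string $\omega$, independent of the bills, and randomized algorithms $\mathsf{Pay}_1,\dots,\mathsf{Pay}_n$ with independent private randomness. On a bill $x_i\in\{0,\dots,\Delta\}$, $\mathsf{Pay}_i(x_i,\omega)$ outputs a finite multiset of non-negative reals, called coins, whose sum is always at least $x_i$. The bank's view is $\omega$ together with the multiset union of all coins.*

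**Definition 2.** *A scheme is $(\epsilon,\delta)$-private if, for all bill vectors $x,x'$ that differ for one customer and all sets $E$ of views,*
$$\Pr\nolimits_x[E]\le e^\epsilon\Pr\nolimits_{x'}[E]+\delta .$$

**Definition 3.** *The overpayment $W$ of a scheme is the supremum, over bill vectors, of the expected total value of all coins minus $\sum_i x_i$. A scheme is a $k$-coin scheme if, for every customer, bill and $\omega$, more than $k$ coins are sent with probability at most $1/100$.*

The exceptional probability leaves room for occasional decoys. We also treat the expected number of coins below.

### 2.2 The cost of privacy

**Theorem 1.** *For integers $n,\Delta,k\ge1$ let*
$$F=\min\Big\{n,\;L+\sqrt L\cdot\min\big\{n^{1/2^k},\,(\Delta\sqrt L)^{1/(2^k-1)}\big\}\Big\}.$$

1. *Every $(\epsilon,\delta)$-private $k$-coin scheme has $W\ge c\,\Delta F$.*
2. *There is an $(\epsilon,\delta)$-private $k$-coin scheme with $W\le C_\epsilon\Delta F$. It uses integer coins, no public randomness and the same algorithm for all customers. Each customer sends at most $k+O_\epsilon((F/n)^{1/4})$ coins in expectation.*

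| Coins per customer | Optimal $W/\Delta$ |
|---|---|
| $1$ | $\sqrt{Ln}$ |
| $2$ | $L+\sqrt L\,n^{1/4}$ |
| $3$ | $L+\sqrt L\,n^{1/8}$ |
| at least $\log_2(2\ln n/\ln L)$ | $L$ |

**Table 1.** Optimal overpayment up to constant factors, for fixed $\epsilon$ and $\Delta\ge n\ge L$.

**Corollary 1.** *Let $m=\min\{n,\Delta\}$ and $K\ge1$.*

1. *Overpayment $O_\epsilon(\Delta L)$ is attained with $k=\lceil\log_2(2+2\ln m/\ln L)\rceil$.*
2. *An $(\epsilon,\delta)$-private $k$-coin scheme with $W\le K\Delta L$ has $2^k\ge\ln m/\ln(CKL)$.*
3. *If such a scheme instead sends at most $k$ coins per customer in expectation, for every bill, and $\delta\le1/(4k+4)$, then $2^k\ge\ln m/\ln(CKLk^2)$.*

Part 1 holds because this $k$ makes the inner minimum in $F$ at most $\sqrt L$. Part 2 holds because $F\ge m^{1/2^k}$. Part 3 is proved in Section 5.3.

**Privacy units.** In [1] the goal is to hide an hour or a day of consumption, which changes a possibly much larger bill by at most some amount $s$. To model this, let bills be arbitrary non-negative integers, and require Definition 2 only when the changed bill moves by at most $s$.

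**Theorem 2.** *In this setting, for integers $s\ge n$ and $k\ge1$, the least overpayment $W$ of an $(\epsilon,\delta)$-private $k$-coin scheme satisfies*
$$\frac{c\,s\,n^{1/2^{k-1}}}{k}\;\le\;W\;\le\;C_\epsilon\,s\,L^2\,n^{1/2^{k-1}} .$$
*In the upper bound, one payment of each customer need not be anonymous.*

The case $k=1$ corresponds to the noisy bills of [1], whose total cost is linear in $n$. One additional anonymous coin reduces the dependence to $\sqrt n$.

**Refunds.** A negative coin is an anonymous refund. If these are allowed, we read the sums in Definitions 1 and 3 as net amounts.

**Proposition 1.** *Fix $a>0$, and let $n$ be large and $\delta\ge n^{-a}$. With negative coins there is an $(\epsilon,\delta)$-private scheme with $W=O_\epsilon(\Delta L)$ in which each customer sends $O_{a,\epsilon}(1)$ coins.*

This is a short consequence of split-and-mix. We include it to show where the lower bound comes from.

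**Limitations.** We analyse one billing period and non-interactive schemes. The adversary may know all other bills, but not the other customers' private randomness. Any later step that redeems the coins must hide both their values and their number. We have not optimised the constants or the dependence on $\epsilon$. Theorem 2 fixes the exponent of $n$ but leaves a gap of $O_\epsilon(kL^2)$.

## 3 Building Blocks

**Group privacy.** If $x$ and $x'$ differ for $g$ customers, applying Definition 2 $g$ times gives
$$\Pr\nolimits_x[E]\le e^{g}\Pr\nolimits_{x'}[E]+g\,e^{g}\delta. \tag{1}$$

**Shared geometric noise.** A geometric variable $G$ with rate $\alpha$ satisfies $\Pr[G\ge a]=e^{-\alpha a}$ for integers $a\ge0$, and has mean at most $1/\alpha$. It is the sum of $n$ independent non-negative integer *shares*. Each share is negative binomial, with generating function $\big((1-e^{-\alpha})/(1-e^{-\alpha}z)\big)^{1/n}$.

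**Hiding among disjoint alternatives.** Let $\mathcal S$ be a finite set of *slots* with rates $\epsilon_\sigma>0$. Let $G=(G_\sigma)_{\sigma\in\mathcal S}$ consist of independent geometric variables with these rates. A *spread* is a list $z^1,\dots,z^R$ of vectors in $\mathbb N^{\mathcal S}$ with pairwise disjoint supports, each satisfying $\sum_\sigma\epsilon_\sigma z^j_\sigma\le\epsilon/6$.

**Lemma 1.** *Let $R\ge18\ln(2/\delta)/\epsilon$, and let $J$ be uniform in $\{1,\dots,R\}$ and independent of $G$. For any two spreads $z,\tilde z$ and any set $E$,*
$$\Pr[G+z^J\in E]\le e^\epsilon\Pr[G+\tilde z^J\in E]+\delta .$$

*Proof.* For every vector $v\in\mathbb N^{\mathcal S}$,
$$\Pr[G+v=y]=e^{\sum_\sigma\epsilon_\sigma v_\sigma}\,\mathbf 1[y\ge v]\,\Pr[G=y].$$
Hence $\Pr[G+z^J\in E]\le e^{\epsilon/6}\Pr[G\in E]$.

Let $B$ be the set of $y$ for which $y\ge\tilde z^j$ fails for at least $\epsilon R/3$ indices $j$. The events that $G\ge\tilde z^j$ fails are independent, because the supports are disjoint. Each has probability at most $\epsilon/6$. By Chernoff's bound, $\Pr[G\in B]\le e^{-\epsilon R/18}\le\delta/2$.

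For $y\notin B$ we have
$$\Pr[G+\tilde z^J=y]\ge(1-\epsilon/3)\Pr[G=y]\ge e^{-\epsilon/2}\Pr[G=y].$$
Therefore $\Pr[G+z^J\in E]\le e^{2\epsilon/3}\Pr[G+\tilde z^J\in E]+e^{\epsilon/6}\delta/2$. □

**Split-and-mix.** For Proposition 1 only, we use the following result [8, 11]. Suppose each of $n$ users splits an element of $\mathbb Z_Q$ into $r$ uniformly random additive shares. For large $n$, some $r=O(1+\log(Q/\beta)/\log n)$ ensures that any two input vectors with the same sum give multisets of shares within statistical distance $\beta$.

## 4 Private Payments with Few Coins

Small coins make cheap decoys, so a fixed budget covers many more small denominations than large ones. Each coin can then pay a longer block of digits than the one before.

Hiding every denomination on its own would take about $L$ decoys for each. We instead give every amount about $L$ disjoint representations. By Lemma 1 it is then harmless if a small fraction of them are missing from the decoys.

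### 4.1 The denominations

Let $R$ be the least power of two with $R\ge18\ln(2/\delta)/\epsilon$. Let $A$ be the least power of two with
$$A\ge2R\qquad\text{and}\qquad A\ge\sqrt{2R}\cdot\min\big\{n^{1/2^k},(\Delta\sqrt{2R})^{1/(2^k-1)}\big\}. \tag{2}$$
Then $\min\{n,A\}=\Theta_\epsilon(F)$. If $A>c_\epsilon n$, for a constant $c_\epsilon\le1$ chosen below, every customer simply pays $\Delta$. This meets Theorem 1, so we assume $A\le c_\epsilon n$ from now on.

Amounts are rounded up to multiples of $u=\lceil A\Delta/n\rceil$. In these units a bill is at most $D=\lceil\Delta/u\rceil$, and
$$D\le\min\{\Delta,\,2n/A\},\qquad uD\le2\Delta .$$
Put $q=2R/A^2\le1$ and $\rho_i=A\,2^{-i}q^{2^{i-1}}$ for $i\ge1$. These numbers are powers of two, and
$$\rho_1=R/A\le\tfrac12,\qquad\rho_i\le\rho_{i-1}/2,\qquad\rho_{i-1}^2/\rho_i=4A\,2^{-i}. \tag{3}$$

We also have $D\rho_k\le1$. If the first term of the minimum in (2) is the smaller, then $q^{2^{k-1}}\le1/n$, so $\rho_k\le A/(2n)$. Otherwise $Aq^{2^{k-1}}\le1/\Delta$, so $\rho_k\le1/\Delta$.

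There is one class of slots for each power of two $M\le D$. It serves the amounts $M\le X<2M$, and is defined in Listing 1. The amount $0$ has its own class of $R$ level-one slots of value zero, each of which is one representation. Different slots may have equal values.

**Listing 1** Slots and representations of class $M$

> *Steps.* Let $t_i=\max\{1,M\rho_i\}$, and let $\kappa\le k$ be the first $i$ with $t_i=1$. For $2\le i\le\kappa$ put
> $$b_i=t_{i-1}/t_i,\qquad h_i=\min\{b_i,R\},\qquad o_i(j)=1+(j\bmod h_i).$$
> Put $o_{\kappa+1}(j)=0$.
>
> *Slots.* A slot has a level $i\le\kappa$, an index $d$ and a lane $j\in\{0,\dots,R-1\}$.
> - At level 1, $M/t_1\le d<2M/t_1$ and $j$ is arbitrary.
> - At level $i\ge2$, $1\le d\le2b_i$ and $j\equiv d\pmod{h_i}$.
>
> The slot has value $d\,t_i-o_{i+1}(j)\,t_{i+1}$ and rate $\epsilon/(10i^2)$.
>
> *Representations.* Write $X=\sum_{i\le\kappa}a_it_i$ with $0\le a_i<b_i$ for $i\ge2$. Representation number $j_1$ uses the slot $(a_1,j_1)$ at level 1. At level $i\ge2$ it uses the slot $(d_i,j_i)$ given by
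> $$d_i=a_i+o_i(j_{i-1}),\qquad j_i\equiv d_i\pmod{h_i},\qquad\lfloor j_i/h_i\rfloor=\lfloor j_{i-1}/h_i\rfloor .$$

Each coin thus leaves a small debt for the next coin to pay. The debt depends on the lane, and it keeps the representations apart at the next level. For example, with steps $4$ and $1$ and two lanes, $13$ is represented as $11+2$ and as $10+3$.

**Lemma 2.** *All slot values are non-negative integers. Each $X\in\{0,\dots,D\}$ has $R$ representations, each with at most $k$ slots and total value $X$. Their indicator vectors form a spread. The slots of class $M$ and level $i$ have total value at most $20AM2^{-i}$, and there are at most $2A+2\sqrt{2n}$ of them.*

*Proof.* The claims for $X=0$ are immediate. In class $M$, all steps are powers of two, so $h_i$ divides $R$. Every slot has $d\ge1$, and $o_{i+1}(j)t_{i+1}\le b_{i+1}t_{i+1}=t_i$ for $i<\kappa$. So values are non-negative integers.

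We have $M/t_1\le a_1<2M/t_1$ and $1\le d_i\le2b_i$, so the slots used exist. Their values telescope to $\sum_ia_it_i=X$.

For fixed $X$, the map $j_{i-1}\mapsto j_i$ rotates each block of $h_i$ consecutive lanes by $a_i+1$. It is therefore a bijection, and the $R$ representations have different lanes at every level. The rates in a representation sum to at most $\sum_i\epsilon/(10i^2)\le\epsilon/6$.

Level 1 has $RM/t_1\le A$ slots, each of value at most $2M$. Level $i\ge2$ has $2b_iR/h_i=2\max\{b_i,R\}$ slots, each of value at most $2t_{i-1}=2M\rho_{i-1}$. Since $b_i\le\rho_{i-1}/\rho_i$, equation (3) bounds their total value by
$$4M\big(\rho_{i-1}^2/\rho_i+R\rho_{i-1}\big)\le20AM2^{-i}.$$
Finally $b_i\le t_{i-1}=M\rho_{i-1}$, so $b_i^2\le M\rho_{i-1}^2/\rho_i\le AD\le2n$. □

### 4.2 The payment protocol

**Listing 2** Algorithm $\mathsf{Pay}(x)$

> - Let $X=\lceil x/u\rceil$ and choose one of its $R$ representations uniformly. Take one coin for each slot in it.
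> - For every slot $\sigma$ of every class, draw a share of a geometric variable with rate $\epsilon_\sigma$. Take that many decoy coins for $\sigma$.
> - Send each coin with $u$ times the value of its slot, omitting coins of value zero.

The coins sum to at least $uX\ge x$. The next three claims prove part 2 of Theorem 1.

*Claim (Privacy).* The scheme is $(\epsilon,\delta)$-private.

*Proof.* Suppose the bank even saw the number of coins in every slot. This vector is the sum of $G$, the representation chosen by the customer in question, and the other customers' representations. The three are independent. By Lemmas 1 and 2, the sum of the first two is $(\epsilon,\delta)$-private in that customer's bill. The real view is obtained from it by post-processing. □

*Claim (Overpayment).* $W=O(A\Delta/\epsilon)$.

*Proof.* Rounding costs at most $n(u-1)\le A\Delta$. By Lemma 2, the expected value of the decoys is at most
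$$u\sum_M\sum_{i\ge1}\frac{10i^2}{\epsilon}\cdot20AM2^{-i}=O(uDA/\epsilon)=O(A\Delta/\epsilon).\qquad\square$$

*Claim (Number of coins).* Each customer sends $O_\epsilon((A/n)^{1/4})$ decoys in expectation.

*Proof.* Put $\Lambda=\log_2(4n/A)$. There are $O(\Lambda)$ classes. Since $\rho_i\le2^{-i}$, each has $O(\Lambda)$ levels, so each slot receives $O(\Lambda^2/\epsilon)$ decoys in expectation. By Lemma 2 the expectation per customer is
$$O_\epsilon\big(\Lambda^4(A+\sqrt n)/n\big)=O_\epsilon\big(\Lambda^4\sqrt{A/n}\big)=O_\epsilon\big((A/n)^{1/4}\big).\qquad\square$$

We choose $c_\epsilon$ so that this expectation is at most $1/100$. The scheme is then a $k$-coin scheme.

### 4.3 Protecting a privacy unit

We prove the upper bound of Theorem 2. Let $H=\lceil(2s/\epsilon)\ln(16/\delta)\rceil$. Draw an integer $Z$ with probability proportional to $e^{-\epsilon|Z|/(2s)}$, clamp it to $[-H,H]$, and add $H$ to obtain $Y\in[0,2H]$. Clamping occurs with probability at most $\delta/8$. So each of $x+Y$ and $x-Y$ is $(\epsilon/2,\delta/2)$-private for changes of $x$ by at most $s$.

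If $k=1$, the customer pays $x+Y$, for a total overpayment of $O_\epsilon(nsL)$.

If $k\ge2$, the customer first pays $b=\max\{0,x-Y\}$, which may be done openly. The remainder $x-b$ lies in $\{0,\dots,2H\}$. It is paid with the $(k-1)$-coin scheme of Theorem 1, with $\Delta=2H$ and parameters $(\epsilon/2,\delta/2)$.

For any fixed first payments, the second stage is private in the remainders, which we clamp to $[0,2H]$ so that it is always defined. Adaptive composition gives $(\epsilon,\delta)$-privacy. The overpayment is $O_\epsilon\big(sL(L+\sqrt L\,n^{1/2^{k-1}})\big)$. □

### 4.4 Payments with refunds

We prove Proposition 1. Now let $u=\lceil\Delta/n\rceil$ and $D=\lceil\Delta/u\rceil\le n$, and choose $R=O_\epsilon(L)$ as in Lemma 1 for $\delta/2$. Customer $i$ forms $Y_i$ by adding to $\lceil x_i/u\rceil$ a share of each of $R$ geometric variables of rate $\epsilon/(6D)$.

For $0\le X\le D$, the vectors $Xe_1,\dots,Xe_R$ form a spread. By Lemma 1, $Y=\sum_iY_i$ is $(\epsilon,\delta/2)$-private. Paying $uY$ overpays by $O_\epsilon(\Delta L)$ in expectation.

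By Markov's inequality there is a $Q$, polynomial in $n$, with $\Pr[Y\ge Q]\le\delta/16$ on all inputs. We count in units of $u$. A customer with $Y_i<Q$ splits $Y_i$ modulo $Q$ into $r$ shares in $\{0,\dots,Q-1\}$ and pays them. The customer then takes at most $r-1$ refunds of $Q$, so that the net payment is $Y_i$. A customer with $Y_i\ge Q$ pays $Y_i$ in one coin.

When $Y<Q$, the view is determined by the shares and $Y$. With $\beta=\delta/16$ and $r=O_{a,\epsilon}(1)$, split-and-mix puts the view within statistical distance $\delta/8$ of a post-processing of $Y$. Since $\delta/2+(1+e)\delta/8\le\delta$, the scheme is $(\epsilon,\delta)$-private. □

## 5 Proof of Optimality

A *$(k,\eta)$-representation* of $x$ in a multiset of coins is a set of at most $k$ of its coins with sum in $[x,x+\eta]$. Coins of equal value count as different coins.

We show that privacy forces many disjoint representations of most amounts to be present even when nobody owes anything. We begin by bounding what such a collection of coins must be worth.

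### 5.1 Counting representations

**Lemma 3.** *Let $k,\lambda,N\ge1$ be integers, $\eta\ge0$ and $S\ge\lambda N$. Let $V$ be a finite multiset of non-negative reals with sum at most $S$. Let $\Phi$ be a set of $N$ reals at mutual distance at least 1, each having $\lambda$ pairwise disjoint $(k,\eta)$-representations in $V$. Then*
$$\eta+1\ge S\,z^{2^{k-1}},\qquad\text{where }z=\frac{\lambda N^2}{2^{10}S^2}.$$

*Proof.* Put $\theta=\eta+1$, and suppose $\theta<Sz^{2^{k-1}}$. Since $S\ge\lambda N$, we have $z\le2^{-10}$ and $\theta\le2^{-10}N$.

Every point of $\Phi$ is at least $-\eta$, so at most $N/4+\theta\le N/2$ points lie below $N/4$. Let $\Phi'$ consist of the others, and fix $\lambda$ disjoint representations of each of them. They are non-empty.

Write a representation as $v_1\ge\dots\ge v_\ell$ with $\ell\le k$. For $0\le i\le\ell$ define
$$P_i=\prod_{j\le i}\frac{v_j}{S},\qquad Q_i=\frac{\lambda N}{S}P_i,\qquad r_i=\theta+\sum_{j>i}v_j .$$
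Call its prefix of length $i\ge1$ *light* if $r_i\le2^{-i-2}\lambda NP_i$.

*Step 1: some representation has no light prefix.* If a representation of $x$ has a light prefix with sum $\Sigma$, then
$$\Sigma-\eta\le x\le\Sigma+2^{-i-2}\lambda NP_i-\theta .$$
This interval depends only on the prefix, and contains at most $2^{-i-2}\lambda NP_i$ points of $\Phi$.

The sum of $P_i$ over all ordered $i$-tuples of coins is at most 1. So the number of pairs consisting of a point and a light prefix of one of its representations is at most $\sum_{i\ge1}2^{-i-2}\lambda N=\lambda N/4$. If every fixed representation had a light prefix, disjointness would give at least $\lambda|\Phi'|\ge\lambda N/2$ such pairs. Hence there is a representation with
$$r_0\ge N/4\qquad\text{and}\qquad r_i>2^{-i-2}SQ_i\quad(1\le i\le\ell). \tag{4}$$

*Step 2: this representation cannot end.* If $r_i\ge2\theta$, then $\sum_{j>i}v_j\ge r_i/2>0$. So there is an $f\ge1$ with $i+f\le\ell$ and $v_{i+f}\ge2^{-f-1}r_i$. Since the coins are sorted,
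$$Q_{i+f}\ge Q_i\,\big(2^{-f-1}r_i/S\big)^f. \tag{5}$$
Call an index $i\in\{1,\dots,\ell\}$ *heavy* if $Q_i\ge2^{i+5}z^{2^{i-1}}$.

There is a heavy index. Put $t=N/S\le1/\lambda$. As $r_0\ge N/4\ge2\theta$, inequality (5) gives $Q_f\ge2^{-f(f+3)}\lambda t^{f+1}$ for some $f$. Moreover
$$\frac{(\lambda t^2)^{2^{f-1}}}{\lambda t^{f+1}}=(\lambda t)^{2^{f-1}-1}\,t^{2^{f-1}-f}\le1 .$$
Since $\lambda t^2=2^{10}z$ and $10\cdot2^{f-1}\ge f(f+3)+f+5$, the index $f$ is heavy.

Every heavy index $i$ is followed by a larger one. By (4),
$$r_i>8Sz^{2^{i-1}}\ge8Sz^{2^{k-1}}>8\theta .$$
So (5) applies, and with (4) it gives, for some $f\ge1$,
$$Q_{i+f}\ge2^{-f(f+i+3)}Q_i^{f+1}\ge2^{i+f+5}\,2^{-f(f-1)}\,z^{(f+1)2^{i-1}} .$$
Since $z\le1/4$ and $2^f-f-1\ge f(f-1)/2$, we have
$$z^{(f+1)2^{i-1}}\ge2^{f(f-1)}z^{2^{i+f-1}} .$$
Thus $i+f$ is heavy. There are only $\ell$ indices, so we have a contradiction. □

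### 5.2 From privacy to representations

Fix an $(\epsilon,\delta)$-private $k$-coin scheme with finite overpayment $W$. Put
$$g=\min\{n,\lfloor L/4\rfloor\}\ge1,\qquad\eta=1000\,W/n .$$
Write $\Pr_0$ for probability when all bills are zero. Note that $ge^g\delta\le e^{2g-L}\le e^{-L/2}<0.032$.

Bills of $\Delta$ for $g$ customers force a total payment of at least $g\Delta$. By (1), the total is then at least $g\Delta$ with probability above $0.96$ on zero bills as well. So $W>0$. This argument also gives the lower bound for the trusted aggregator of Section 1.

**Lemma 4.** *For every $x\in\{1,\dots,\Delta\}$, the $\Pr_0$-probability that the view contains fewer than $g/2$ pairwise disjoint $(k,\eta)$-representations of $x$ is less than $1/4$.*

*Proof.* When every bill is $x$, the customers' expected overpayments sum to at most $W$. So there is a set $\Gamma$ of $g$ customers whose expected overpayments on bill $x$ average at most $W/n$.

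Let $\Omega$ be the set of $\omega$ for which their conditional probabilities of overpaying by more than $\eta$ average at most $1/100$. Two applications of Markov's inequality give $\Pr[\omega\notin\Omega]\le1/10$.

Let $E$ be the event that $\omega\in\Omega$ and the view has fewer than $g/2$ disjoint representations of $x$. Consider the input with bill $x$ on $\Gamma$ and zero elsewhere. Call a member of $\Gamma$ *bad* if they send more than $k$ coins or overpay by more than $\eta$. The other members supply disjoint representations of $x$, so $E$ requires at least $p=\lfloor g/2\rfloor+1$ bad members.

Given $\omega\in\Omega$, members are bad independently, with probabilities that average at most $1/50$. By a union bound and Maclaurin's inequality, $E$ has probability at most
$$\binom gp50^{-p}\le2^g\,50^{-(g+1)/2}$$
on this input. By (1),
$$\Pr\nolimits_0[E]\le50^{-1/2}\big(2e/\sqrt{50}\big)^g+0.032<0.11+0.032 .$$
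Adding $\Pr[\omega\notin\Omega]\le0.1$ proves the lemma. □

*Proof of Theorem 1, part 1.* Let all bills be zero, and put $\lambda=\lceil g/2\rceil$. By Lemma 4 and Markov's inequality, with probability greater than $1/2$ at least half of the amounts in $\{1,\dots,\Delta\}$ have $\lambda$ disjoint representations. With probability at least $1/2$, the coins are worth at most $S=2W$. Fix an outcome with both properties, and let $\Phi$ be the set of these $N\ge\Delta/2$ amounts.

The largest of them is at least $N$, so $S\ge\lambda N$. With $w=W/\Delta$, this gives $w\ge g/8$. If $g=n$ we are done, so assume $g\ge L/8$. Lemma 3 gives
$$\frac{1000\,W}{n}+1\;\ge\;2W\Big(\frac{g}{2^{15}w^2}\Big)^{2^{k-1}} .$$
One of the two terms on the left is at least half of the right side.

- If it is the first, then $(g/(2^{15}w^2))^{2^{k-1}}\le1000/n$. Hence $w\ge c\sqrt g\,n^{1/2^k}$.
- If it is the second, then $w^{2^k-1}\ge\Delta\,(2^{-15}g)^{2^{k-1}}$. Hence $w\ge c\sqrt g\,(\Delta\sqrt g)^{1/(2^k-1)}$.

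Together with $w\ge g/8$, this proves $w\ge cF$. □

### 5.3 The expected number of coins

*Proof of Corollary 1, part 3.* A bill of $\Delta$ forces a total payment of at least $\Delta$, so privacy gives $W\ge(1-\delta)\Delta\ge\Delta/2$. Put
$$\eta=4(k+1)W/n,\qquad S=\Delta+4(k+1)W\le6(k+1)W .$$
Let $E_x$ be the event that the coins are worth at most $S$ and contain a $(k,\eta)$-representation of $x$.

Give bill $x$ to a customer whose expected overpayment on it is at most $W/n$, and zero to all others. This customer sends at most $k$ coins with probability at least $1/(k+1)$. Their own overpayment exceeds $\eta$ with probability at most $1/(4k+4)$. The same bound holds for the total value exceeding $S$. So $E_x$ has probability at least $1/(2k+2)$, and privacy gives $\Pr_0[E_x]\ge1/(11(k+1))$.

Some outcome therefore lies in $E_x$ for $N\ge\Delta/(11(k+1))$ amounts $x\in\{1,\dots,\Delta\}$. Since $\eta+1\le2S/m$, Lemma 3 with $\lambda=1$ gives $S\ge2^{-5}N(m/2)^{1/2^k}$. Hence $W\ge c\,\Delta\,m^{1/2^k}/k^2$, and the claim follows. □

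### 5.4 Privacy units

*Proof of the lower bound of Theorem 2.* Assume $W$ is finite. As above, $W\ge s/2$. Fix an integer $y>2kW$ and put $\eta=100W/n$. Choose a customer whose expected overpayment on the bills $y+1,\dots,y+s$ averages at most $W/n$. All other bills are zero.

For $x$ uniform in $\{1,\dots,s\}$, this customer's coins on bill $y+x$ form a $(k,\eta)$-representation of $y+x$, except with probability $1/50$. By privacy, on bill $y$ the view fails to represent $y+x$ with average probability at most $e/50+\delta<0.06$. By Markov's inequality, some outcome on bill $y$ has the following three properties:

- the customer sends at most $k$ coins;
- the total overpayment is at most $2W$;
- $N\ge s/2$ of the amounts $y+1,\dots,y+s$ are represented.

Call a coin *large* if it exceeds $2W$. There is at least one, since $y>2kW$. All coins together are worth at most $y+2W$, so every representation of one of these amounts contains every large coin. The remaining coins are worth at most $S=2kW\ge N$.

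Subtract the sum of the large coins from the $N$ amounts. The resulting points have $(k-1,\eta)$-representations among the remaining coins. Also $\eta+1\le102W/n$, because $W\ge s/2\ge n/2$.

If $k=1$, the points lie in $[-\eta,0]$. So $N\le\eta+1$, and $W\ge c\,sn$. If $k\ge2$, Lemma 3 with $\lambda=1$ gives
$$\Big(\frac{N^2}{2^{10}S^2}\Big)^{2^{k-2}}\le\frac{102}{n}.$$
Hence $2kW=S\ge c\,s\,n^{1/2^{k-1}}$. □

## 6 Conclusions

Anonymous payments do not remove the need for noise, but they let customers share its cost. For one billing period and fixed $\epsilon\le1$, we have determined that cost up to a constant factor for every number of coins. A number of coins doubly logarithmic in $\min\{n,\Delta\}$ matches a trusted aggregator up to a constant factor. For $\Delta\ge n$ and inverse polynomial $\delta$, no constant number does so unless refunds are allowed.

Three questions remain open: the optimal dependence on a vanishing $\epsilon$, the exact dependence on $L$ in Theorem 2, and the cost over many periods when overpayments are reclaimed through the hidden balance of [1].
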